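\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ord}{ord}

\title{Convergent Beliefs and Quantized Growth of Expression\\ on Discourse Sheaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the constrained joint diffusion of beliefs and expressions introduced by Bosca and Ghrist, on finite graphs with finite-dimensional stalks, without assuming that trajectories are bounded. Every trajectory either converges or has a coboundary operator whose norm is asymptotic to $Ct^{1/n}$. The exponent is \emph{quantized}: $n$ is $3$ or one of $4,6,\dots,2m+2$, where $m$ counts the agents that adapt to a neighbor's frozen expression and hold no nonzero stubborn opinion. Each value occurs, for a suitable sheaf, on an open set of initial states.

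Using the recent non-oscillation theorem of Do, Jentzen, and Kuckuck, we then prove that private beliefs converge on every trajectory, including the unbounded ones. The limit solves a sheaf Poisson equation on a reduced network, in which each edge with a diverging map is deleted and the agent responsible for that map is stubborn at zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an agent who must echo a neighbor's firm statement while the rest of the network pulls the agent's own opinion toward indifference. Both demands can be met by voicing an ever weaker opinion with ever greater emphasis. How fast can such exaggeration grow? And can it drive the beliefs of other agents to extremes?

Discourse sheaves, introduced by Hansen and Ghrist~\cite{HG}, make these questions precise. Opinions lie in vertex stalks, restriction maps turn them into public statements, and both may evolve to reduce disagreement. The joint flow has since been used to design and train neural networks~\cite{HC,BG2}. Bosca and Ghrist~\cite{BG} allow selected opinion directions and selected restriction maps to be frozen. They prove that precompact trajectories approach the set of equilibria, observe that one-sided adaptation can increase the norm of the maps, and restore boundedness by regularization. They do not analyze unbounded trajectories.

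There is a general theory of unbounded gradient trajectories, which also arise in matrix factorization~\cite{RC}. Grandjean~\cite{Gr} carried the characteristic exponents of Kurdyka, Mostowski, and Parusi\'nski~\cite{KMP} to infinity, and proved that an escaping trajectory of a $C^2$ semialgebraic potential has a limiting direction. Do, Jentzen, and Kuckuck extended directional convergence to all definable potentials~\cite{DJK1} and then proved non-oscillation~\cite{DJK2}. For joint diffusion these methods yield a power law with some rational exponent. They do not say which exponents occur, or which variables diverge.

This paper settles both points. The norm of the restriction maps, if unbounded, grows at one of the rates
\[
t^{1/3},\quad t^{1/4},\quad t^{1/6},\quad t^{1/8},\quad t^{1/10},\quad\dots
\]
All of these occur. No choice of finite graph, stalk dimensions, constraints, or initial state produces any other rate, such as $t^{1/5}$ or $t^{2/5}$. The proof pairs opinions at one order of magnitude with discrepancies at another, in the manner of Tellegen's theorem for electrical networks~\cite{Te}. Beliefs, in contrast, always converge. That result uses the non-oscillation theorem of the preprint~\cite{DJK2}; the classification of growth rates is independent of it.

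Section~\ref{sec:prelim} fixes notation and collects the tools. Section~\ref{sec:growth} proves the growth law and realizes every exponent. Section~\ref{sec:beliefs} proves convergence of beliefs and describes the limit. Section~\ref{sec:reg} finds the same list of exponents in the limit of vanishing regularization. Appendix~\ref{app:power} derives the general power law in the form that we need.

\section{Preliminaries: Joint Diffusion and Gradient Trajectories}\label{sec:prelim}

\subsection{The Constrained Joint Dynamics}

Let $G=(V,E)$ be a finite graph without loops. A \emph{discourse sheaf} $\F$ consists of finite-dimensional real inner product spaces $\F(v)$ and $\F(e)$, with a linear map $\F_{v\unlhd e}:\F(v)\to\F(e)$ for each incidence. After orienting the edges, its coboundary is
\[
(\delta x)_e=\sum_{v\unlhd e}\sigma_{v,e}\F_{v\unlhd e}\,x_v,\qquad \sigma_{v,e}=\pm1 .
\]
All matrix norms are Frobenius norms.

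Following~\cite{BG}, split each vertex stalk orthogonally as $S_v\oplus T_v$, into stubborn and free directions. Write $x=u+y$, where $u\in\bigoplus_vS_v$ is fixed and $y\in C^0(\Q)=\bigoplus_vT_v$, and let $P$ be the orthogonal projection onto $C^0(\Q)$. Let $\I$ be any set of \emph{adapting} incidences; the others are \emph{frozen}. For $(v,e)\in\I$ put $\rho_{ve}=\sigma_{v,e}\F_{v\unlhd e}$, and let $D$ be the constant operator formed by the frozen blocks of $\delta$. The discrepancy $r=\delta x$ is then
\begin{equation}\label{eq:r}
r_e=(Dx)_e+\sum_{v:(v,e)\in\I}\rho_{ve}x_v .
\end{equation}
For rates $\alpha,\beta>0$, the constrained joint dynamics of~\cite[Section~5]{BG} are
\begin{equation}\label{eq:flow}
\dot y=-\alpha P\delta^Tr,\qquad \dot\rho_{ve}=-\beta\,r_ex_v^T\quad\text{for }(v,e)\in\I .
\end{equation}

Multiplying $x$ by $\sqrt{\beta/\alpha}$ and time by $\alpha$ reduces to $\alpha=\beta=1$, which we assume in all proofs. The state $z=(y,\rho)$ then follows the negative gradient of the polynomial $\Psi=\frac12\|r\|^2$. Since $\int\|\dot z\|^2dt\le\Psi(z(0))$, solutions exist for all $t\ge0$. We write $\Psi_\infty$ for the limiting energy.

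\begin{definition}
An incidence $(v,e)$ is \emph{accommodating} if it adapts, the other incidence of $e$ is frozen, and $u_v=0$. Let $m$ be the number of vertices that have an accommodating incidence.
\end{definition}

This includes the Accommodation scenario of~\cite{BG}, but we do not require the neighbor to be stubborn.

\subsection{Curves at Infinity}

A \emph{curve at infinity} is a semialgebraic map $\gamma:(R_0,\infty)\to\mathbb R^d$ with $\|\gamma(R)\|=R$. For large $R$ its coordinates are convergent Puiseux series in $1/R$. In particular, $\gamma(R)/R$ and $\gamma'(R)$ tend to the same unit vector. We refer to~\cite{BCR} for this and other standard semialgebraic facts.

\begin{lemma}[Curve selection]\label{lem:select}
Let $g_1,\dots,g_s$ be semialgebraic functions on a semialgebraic set $X$. Suppose that each has a limit in $[-\infty,\infty]$ along a sequence in $X$ tending to infinity. Then they have the same limits along some curve at infinity in $X$.
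\end{lemma}

\begin{proof}
Apply the usual curve selection lemma to the bounded image of $X$ under the injection $z\mapsto\bigl(z/\sqrt{1+\|z\|^2},\,(g_i/\sqrt{1+g_i^2})_i\bigr)$, at a limit point of the image of the sequence. Pull the curve back and parametrize it by its norm.
\end{proof}

\subsection{Gradient Trajectories of Polynomials}

We use two general results. The first is a quantitative form of the theory in~\cite{KMP,Gr}, and is proved in Appendix~\ref{app:power}.

\begin{proposition}[Power law]\label{prop:power}
Let $f$ be a polynomial that is bounded below, and let $z(t)$ be a nonconvergent solution of $\dot z=-\nabla f(z)$. Put $R=\|z\|$ and $f_\infty=\lim f(z(t))$. There are a rational $k>0$, a real $a>0$, and a unit vector $\nu$ such that
\[
z/R\to\nu,\qquad f-f_\infty\sim aR^{-k},\qquad R^{k+2}\sim k(k+2)\,a\,t .
\]
Moreover, $R^{k+1}\nabla f\to-ka\nu$ along some sequence of times $t_l\to\infty$.
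\end{proposition}

The second is the polynomial case of~\cite[Theorem~1.1]{DJK2}. It is used only in Section~\ref{sec:beliefs}.

\begin{theorem}[Do, Jentzen, and Kuckuck]\label{thm:nonosc}
Let $f$ be a polynomial on $\mathbb R^d$, and let $z:[0,\infty)\to\mathbb R^d$ be a solution of $\dot z=-\nabla f(z)$, bounded or not. For every semialgebraic set $X$, the set $\{t:z(t)\in X\}$ is a finite union of intervals and points.
\end{theorem}

It follows that every semialgebraic function of the state that is defined at all late times has a limit in $[-\infty,\infty]$. Also, every coordinate is eventually monotone, since its derivative is a polynomial in the state.

\section{Runaway Expressions}\label{sec:growth}

We first determine how fast an unbounded trajectory grows.

\begin{theorem}[Quantized growth]\label{thm:growth}
Every solution of~\eqref{eq:flow} either converges to an equilibrium or satisfies
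\begin{equation}\label{eq:growth}
\|\delta(t)\|\sim C\,t^{1/n},\qquad
\Psi(t)-\Psi_\infty\sim\frac{C^2}{\beta\,n(n-2)}\;t^{-(n-2)/n}
\end{equation}
for some $C>0$ and some
\[
n\in\{3\}\cup\{4,6,\dots,2m+2\}.
\]
The second alternative requires $m\ge1$, and $n=3$ requires $\Psi_\infty>0$.
\end{theorem}

The proof replaces the trajectory by a curve on which everything has a series expansion. We sort the largest maps by the order of magnitude of the opinions on which they act. A balance law links consecutive orders, and it can hold only if $k=n-2$ is $1$ or an even integer.

\subsection{A Balance Law Across Scales}

\begin{definition}
A curve at infinity in the state space, with limiting direction $\nu=(\nu_y,(\nu_{ve}))$, is \emph{radial of exponent $k$} if along it
\begin{equation}\label{eq:radial}
\Psi=\Psi_\infty+aR^{-k}+o(R^{-k}),\qquad R^{k+1}\nabla\Psi\to-ka\nu ,
\end{equation}
where $k>0$ is rational and $a>0$, $\Psi_\infty\ge0$ are constants.
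\end{definition}

Fix a radial curve. For a Puiseux series $w=\sum_pw^{[p]}R^{-p}$, let $\ord w$ be the least $p$ with $w^{[p]}\ne0$, and set $\ord0=\infty$. Then
\[
\ord x\ge-1,\qquad \ord\rho\ge-1,\qquad \ord r\ge0,\qquad x^{[-1]}=\nu_y,\qquad \rho_{ve}^{[-1]}=\nu_{ve}.
\]
The $\rho_{ve}$-component of $\nabla\Psi$ is $r_ex_v^T$, and an outer product of nonzero vectors is nonzero. Hence~\eqref{eq:radial} gives, for each $(v,e)\in\I$,
\begin{equation}\label{eq:orders}
\ord r_e+\ord x_v\ge k+1,\quad\text{with equality if and only if }\nu_{ve}\ne0 .
\end{equation}
Call $(v,e)$ \emph{dominant} if $\nu_{ve}\ne0$, and call $\ord x_v$ its \emph{tier}. For $p\in\mathbb Q$ define
\[
J(p)=ka\sum_{(v,e)\text{ dominant of tier }p}\|\nu_{ve}\|^2 .
\]
The function $J$ is nonnegative, finitely supported, and zero for $p<-1$.

\begin{lemma}[Balance law]\label{lem:balance}
For rational $p$ and $q$ with $p\ne0$,
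\[
\ip{r^{[p]}}{r^{[q]}}=
\begin{cases}
0,&p+q<k,\\[2pt]
J(p)-J(p+1)-ka\|\nu_y\|^2\,\mathbf 1_{p=-1},&p+q=k.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $g=P\delta^Tr$ be the $y$-component of $\nabla\Psi$. The stubborn values are constant, so $Px^{[p]}=x^{[p]}$ for $p\ne0$. Expand $\ip{r^{[p]}}{r^{[q]}}$ by applying~\eqref{eq:r} to its first factor, and expand $\ip{x^{[p]}}{g^{[q]}}$ by the definition of $g$. The frozen maps contribute $\ip{Dx^{[p]}}{r^{[q]}}$ to both. Subtracting,
\[
\ip{r^{[p]}}{r^{[q]}}-\ip{x^{[p]}}{g^{[q]}}
=\sum_{(v,e)\in\I}\ \sum_{i\ge-1}
\Bigl(\ip{r_e^{[q]}}{\rho_{ve}^{[i]}x_v^{[p-i]}}-\ip{r_e^{[q-i]}}{\rho_{ve}^{[i]}x_v^{[p]}}\Bigr).
\]
Suppose $p+q\le k$. In each inner product on the right, the indices of $r_e$ and $x_v$ sum to $p+q-i\le k+1$. By~\eqref{eq:orders}, that product vanishes unless $p+q=k$, $i=-1$, the incidence is dominant, and the coefficients of $r_e$ and $x_v$ are the leading ones. In that case their outer product is $-ka\nu_{ve}$, so the inner product equals $-ka\|\nu_{ve}\|^2$.

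The first product therefore selects the incidences of tier $p+1$, and the second selects those of tier $p$. The right side is $0$ for $p+q<k$ and $J(p)-J(p+1)$ for $p+q=k$.

Finally, $\ord x\ge-1$ and $\ord g\ge k+1$. So $\ip{x^{[p]}}{g^{[q]}}$ vanishes unless $(p,q)=(-1,k+1)$, where it equals $-ka\|\nu_y\|^2$.
\end{proof}

One may read $J(p)$ as a current from opinions of size $R^{1-p}$ to opinions of size $R^{-p}$. No balance is imposed at $p=0$, where the stubborn opinions act as a source.

\subsection{The Selection Rule}

\begin{proposition}[Selection rule]\label{prop:selection}
Along a radial curve of exponent $k$, the following hold.
\begin{enumerate}
\item $\nu_y=0$, and every dominant incidence is accommodating, with tier in $\{1,\dots,k\}$.
\item $m\ge1$ and $k\in\{1\}\cup\{2,4,\dots,2m\}$.
\item If $k>2$ or $\Psi_\infty=0$, then $k=2j$ is even and the tiers are exactly $1,\dots,j$. The sum of $\|\nu_{ve}\|^2$ over each tier is $1/j$.
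\end{enumerate}
\end{proposition}

\begin{proof}
Taking $p=q$ in Lemma~\ref{lem:balance} gives a gap in the expansion of the discrepancy:
\begin{equation}\label{eq:gap}
r^{[p]}=0\qquad\text{for }0<p<k/2 .
\end{equation}
Put $A=\|r^{[k/2]}\|^2$ and $B=\ip{r^{[0]}}{r^{[k]}}$. By~\eqref{eq:gap}, the coefficient of $R^{-k}$ in $\Psi$ is $a=A/2+B$, and the balance law becomes
\begin{equation}\label{eq:rec}
J(p)-J(p+1)=A\,\mathbf 1_{p=k/2}+B\,\mathbf 1_{p=k}+ka\|\nu_y\|^2\,\mathbf 1_{p=-1}\qquad(p\ne0).
\end{equation}
At $p=-2$ this gives $J(-1)=0$. At $p=-1$ it gives $-J(0)=ka\|\nu_y\|^2$, so $J(0)=0$ and $\nu_y=0$.

Next we prove integrality. Summed over a coset of $\mathbb Z$ other than $\mathbb Z$ itself, the left side of~\eqref{eq:rec} telescopes to zero. Suppose $k/2\notin\mathbb Z$. The coset of $k/2$ does not contain $k$, so $A=0$. Then $B=a>0$, which forces the coset of $k$ to be $\mathbb Z$. Thus $k$ is always an integer, and if it is odd then $A=0$ and $B>0$.

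In either case the right side of~\eqref{eq:rec} vanishes off the integers. Since $J$ has finite support, it too vanishes off the integers. Summing~\eqref{eq:rec} from $p$ upward gives
\begin{equation}\label{eq:J}
J(p)=A\,\mathbf 1_{p\le k/2}+B\,\mathbf 1_{p\le k}\qquad(p=1,2,\dots).
\end{equation}

In particular $B=J(k)\ge0$. If $B>0$, some dominant incidence $(v,e)$ has tier $k$. Then $\ord r_e=1$ by~\eqref{eq:orders}, and~\eqref{eq:gap} forces $k\le2$. So the only possible odd exponent is $1$, and $B=0$ whenever $k>2$. We also have $B=0$ when $\Psi_\infty=0$, since then $r^{[0]}=0$. When $B=0$ the exponent $k=2j$ is even, and~\eqref{eq:J} gives $J(p)=2a=ka/j$ for $1\le p\le j$ and $J(p)=0$ for $p>j$. This proves (3).

A dominant incidence has positive tier, so $x_v\to0$ and $u_v=0$. If both incidences of an edge $e$ adapt, then~\eqref{eq:r} and~\eqref{eq:radial} give
\[
0\le R^k\|r_e\|^2=R^k\sum_{v\unlhd e}\ip{r_ex_v^T}{\rho_{ve}}\longrightarrow-ka\sum_{v\unlhd e}\|\nu_{ve}\|^2,
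\]
so neither incidence is dominant. This completes (1).

Since $\|\nu\|=1$ and $\nu_y=0$, a dominant incidence exists, so $m\ge1$. Different tiers belong to different vertices, so (3) gives $k\le2m$ when $k>2$. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
The limit of a convergent solution is an equilibrium. To a nonconvergent solution apply Proposition~\ref{prop:power} with $f=\Psi$. Then apply Lemma~\ref{lem:select} to the sequence $z(t_l)$ and the components of
\[
z/\|z\|,\qquad \|z\|^k(\Psi-\Psi_\infty),\qquad \|z\|^{k+1}\nabla\Psi .
\]
This yields a radial curve with the same $k$, $a$, $\nu$, and $\Psi_\infty$. Proposition~\ref{prop:selection} gives the restrictions on $n=k+2$. It also gives $\nu_y=0$, so $\|\delta\|\sim R$ along the trajectory.

By Proposition~\ref{prop:power}, $R\sim Ct^{1/n}$ and $\Psi-\Psi_\infty\sim R^2/(n(n-2)t)$. Undoing the normalization of the rates gives~\eqref{eq:growth}.
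\end{proof}

\subsection{Every Exponent Occurs}

Consider a path $v_0,\dots,v_{j+1}$ with all stalks equal to $\mathbb R$. The ends are stubborn, with $x_0=1$ and $x_{j+1}=b$. Each interior agent $v_i$ is free and addresses $v_{i-1}$ through an adapting scalar $c_i$. All other maps are frozen at $1$, so $m=j$. Put
\[
s_i=x_{i-1}-c_ix_i\quad(1\le i\le j),\qquad s_{j+1}=x_j-b .
\]
Then $\Psi=\frac12\sum_is_i^2$, and for $\alpha=\beta=1$ the dynamics are
\begin{equation}\label{eq:chain}
\dot x_i=c_is_i-s_{i+1},\qquad \dot c_i=s_ix_i\qquad(1\le i\le j).
\end{equation}
Examples for other rates are obtained by multiplying all opinions by $\sqrt{\alpha/\beta}$.

\begin{theorem}[Sharpness]\label{thm:sharp}
For the system~\eqref{eq:chain}:
\begin{enumerate}
\item If $j=1$ and $b=-1$, every solution starting in $\{x_1>0,\ \Psi<1\}$ satisfies~\eqref{eq:growth} with $n=3$.
\item If $j\ge1$ and $b=0$, every solution starting with all $c_i>0$ and all $s_i>0$ satisfies~\eqref{eq:growth} with $n=2j+2$ and $\Psi_\infty=0$.
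\end{enumerate}
Both sets of initial states are open and nonempty.
\end{theorem}

In each case we show that the region is invariant and exclude convergence. We then read off the exponent at the times $t_l$ of Proposition~\ref{prop:power}.

\begin{proof}
(1) The region contains $(x_1,c_1)=(1/4,4)$. It is forward invariant because $\Psi=1$ on the line $x_1=0$. A limit of a solution would be an equilibrium with $x_1>0$. There $s_1=0$, and hence $0=s_2=x_1+1$, which is impossible. So~\eqref{eq:growth} holds.

In the region we have $s_2>1$, hence $|s_1|<1$ and $0<c_1x_1<2$. Therefore $c_1\sim R$ and $x_1\to0$. At the times $t_l$ we have $c_1s_1-s_2\to0$, so $s_1\to0$ and $\Psi_\infty=1/2$. Minimizing $\Psi$ over $x_1$ gives
\[
\Psi-\frac12\ \ge\ \frac{(c_1+1)^2}{2(c_1^2+1)}-\frac12\ =\ \frac{c_1}{c_1^2+1}\ \sim\ \frac1R .
\]
Thus $k=1$ and $n=3$.

(2) The region contains the state $c_i=1$, $x_i=1-i/(j+1)$. Within it, $x_j=s_{j+1}$ and $x_{i-1}=c_ix_i+s_i$ are positive, so each $c_i$ increases. Differentiating the $s_i$ and dropping nonnegative terms gives
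\[
\dot s_i\ge-(1+c_i^2+x_i^2)\,s_i\quad(i\le j),\qquad \dot s_{j+1}\ge-s_{j+1}.
\]
Hence the region is forward invariant. The opinions are bounded, since $x_i\le x_{i-1}/c_i(0)$.

A limit of a solution would satisfy $c_i>0$, $s_{i+1}=c_is_i$, and $0=s_jx_j=c_js_j^2$. All the $s_i$ would vanish, and so would $x_j,\dots,x_0$, contradicting $x_0=1$. So~\eqref{eq:growth} holds.

The remaining estimates are taken at the times $t_l$, when all velocities are $O(R^{-k-1})$. Put $w_i=c_i\dot c_i$ and $w_{j+1}=0$. Then $x_i\dot x_i=w_i-w_{i+1}-s_{i+1}^2$, and summation gives
\begin{equation}\label{eq:w}
w_i=s_{i+1}^2+\dots+s_{j+1}^2+O(R^{-k-1}).
\end{equation}
As $w_j=O(R^{-k})$, we get $s_{j+1}=O(R^{-k/2})$. The $c_i$ are bounded below, so~\eqref{eq:chain} gives $s_i=O(s_{j+1}+R^{-k-1})$ for every $i$. Thus $\Psi_\infty=0$, and $\Psi\sim aR^{-k}$ forces $x_j=s_{j+1}\asymp R^{-k/2}$.

By~\eqref{eq:w}, $w_i\asymp R^{-k}$ for each $i\le j$. Since $\dot c_i=O(R^{-k-1})$ and $c_i\le R$, this implies $c_i\asymp R$. Descending induction in $x_{i-1}=c_ix_i+s_i$ now gives $x_i\asymp R^{\,j-i-k/2}$. From $x_0=1$ we conclude that $k=2j$.
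\end{proof}

\begin{remark}
In case (1), perfect agreement is available at $x_1=c_1=-1$. To reach it, the agent would have to pass through indifference, which costs more energy than it has. Expressions can therefore diverge on an open set of states even when the constraints permit consensus.
\end{remark}

\section{Convergent Beliefs}\label{sec:beliefs}

A large restriction map turns a modest opinion into an extreme statement, which a neighbor may then adopt as a belief. Section~\ref{sec:growth} shows only that beliefs grow more slowly than the largest maps. We now use Theorem~\ref{thm:nonosc} to show that they converge.

Call an adapting incidence \emph{runaway} if its map is unbounded along the trajectory, whatever its rate of growth. Let $Z\subseteq V$ and $E_\infty\subseteq E$ consist of the vertices and edges of the runaway incidences.

\begin{theorem}[Convergence of beliefs]\label{thm:beliefs}
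Along every solution of~\eqref{eq:flow}, the following hold.
\begin{enumerate}
\item The path $x(t)$ has finite length and converges to a cochain $x^\infty$. Every expressed opinion $\F_{v\unlhd e}(t)x_v(t)$ converges, as does every map that is not runaway.
\item Every runaway incidence $(v,e)$ is accommodating, and satisfies $x_v\to0$ and $r_e\to0$.
\item Let $\delta'$ be the coboundary of the limiting sheaf on $(V,E\setminus E_\infty)$, and let $P'$ be the orthogonal projection onto $\bigoplus_{v\notin Z}T_v$. Then $x^\infty$ solves the sheaf Poisson equation
\[
P'\delta'^{\,T}\delta'x^\infty=0 .
\]
Equivalently, it minimizes $\|\delta'x\|$ among cochains that have stubborn part $u$ and vanish on $Z$.
\end{enumerate}
\end{theorem}

The key is that a runaway map aligns with the discrepancy that feeds it. The adapting agent then falls slightly short of its neighbor's statement, so the edge pulls that statement toward zero.

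\begin{lemma}[Alignment]\label{lem:align}
Let $(v,e)\in\I$. If $(v,e)$ is not runaway, then $\rho_{ve}$ converges and $\int_0^\infty\|r_e\|\|x_v\|\,dt<\infty$.

If $(v,e)$ is runaway, then the other incidence of $e$ is frozen, $\|\rho_{ve}\|\to\infty$, and the directions of $r_e$ and $x_v$ converge to unit vectors $\hat r_e$ and $\hat x_v$. Moreover,
\begin{equation}\label{eq:align}
\frac{\rho_{ve}}{\|\rho_{ve}\|}\to-\hat r_e\hat x_v^T,\qquad
(Dx)_e=\bigl(\|r_e\|+\|\rho_{ve}\|\|x_v\|\bigr)\bigl(\hat r_e+o(1)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:nonosc}, the entries of $\rho_{ve}$ are eventually monotone. So either $\rho_{ve}$ has finite length or its norm tends to infinity. Since $\|\dot\rho_{ve}\|=\|r_e\|\|x_v\|$, the first assertion follows.

Suppose that $(v,e)$ is runaway. If the other incidence $(w,e)$ adapted, then, as in~\cite{BG}, we would have $\frac d{dt}(\|\rho_{ve}\|^2+\|\rho_{we}\|^2)=-2\|r_e\|^2\le0$. So $(w,e)$ is frozen.

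Neither $r_e$ nor $x_v$ is eventually zero. By Theorem~\ref{thm:nonosc}, both are eventually nonzero and their directions converge. Thus
\[
\dot\rho_{ve}=-\|r_e\|\|x_v\|\bigl(\hat r_e\hat x_v^T+o(1)\bigr),
\]
where the scalar factor has infinite integral. Integration gives the first formula in~\eqref{eq:align}. The second follows from $(Dx)_e=r_e-\rho_{ve}x_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beliefs}]
Suppose that $x$ is unbounded. By Theorem~\ref{thm:nonosc}, $\|x\|\to\infty$ and $x/\|x\|$ converges to a unit vector $\xi$. Since $u$ is fixed, $\xi\in C^0(\Q)$. Hence
\begin{equation}\label{eq:test}
\frac{d}{dt}\ip{x}{\xi}=-\sum_{e\in E}\ip{r_e}{(\delta\xi)_e}.
\end{equation}
Recall that $r$ is bounded. There are three kinds of edges.

\emph{(a) The edge has a runaway incidence $(v,e)$.} By~\eqref{eq:align}, $\|\rho_{ve}\|\|x_v\|=O(\|x\|)$, so $\xi_v=0$. Hence $(\delta\xi)_e=(D\xi)_e=\lim(Dx)_e/\|x\|$. By~\eqref{eq:align} again, this is a fixed nonnegative multiple of $\hat r_e$. Therefore $\ip{r_e}{(\delta\xi)_e}\ge0$ at all late times.

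\emph{(b) The edge has no runaway incidence, and $\xi_v\ne0$ for some adapting $(v,e)$.} Then $\|x_v\|\to\infty$, so $\|r_e\|$ is integrable by Lemma~\ref{lem:align}. The maps on $e$ are bounded, so $\ip{r_e}{(\delta\xi)_e}$ is integrable.

\emph{(c) The edge has no runaway incidence, and $\xi_v=0$ for every adapting $(v,e)$.} This includes the fully frozen edges. Here $(\delta\xi)_e=(D\xi)_e$ is constant. Because the maps on $e$ are bounded, it equals $\lim r_e/\|x\|=0$.

Integrating~\eqref{eq:test} shows that $\ip{x}{\xi}$ is bounded above. This contradicts $\ip{x}{\xi}\sim\|x\|\to\infty$. So $x$ is bounded, and since its coordinates are eventually monotone, it has finite length.

The discrepancy $r$ is a bounded polynomial function of the state, so it converges too. Maps that are not runaway converge by Lemma~\ref{lem:align}. For a runaway incidence, $\rho_{ve}x_v=r_e-(Dx)_e$ converges. This proves (1). Note also that $\dot x\to0$, since each coordinate of $\dot x$ has a limit and $x$ is bounded.

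For (2), let $(v,e)$ be runaway. By~\eqref{eq:align}, $\|\rho_{ve}\|\|x_v\|$ is bounded. Hence $x_v\to0$ and $u_v=0$, so $(v,e)$ is accommodating and $\hat x_v\in T_v$. Pairing the equation for $\dot x_v$ with $\hat x_v$ gives
\[
\ip{\dot x_v}{\hat x_v}=\sum_{e':\,(v,e')\text{ runaway}}\|\rho_{ve'}\|\,\|r_{e'}\|\bigl(1+o(1)\bigr)+O(1).
\]
The left side tends to zero and the summands are eventually positive. So $\|\rho_{ve}\|\|r_e\|$ is bounded, and $r_e\to0$.

For (3), let $w\notin Z$. All maps out of $\F(w)$ converge, so we may pass to the limit in $\dot x_w=-(P\delta^Tr)_w$. The left side tends to zero, and by (2) the edges of $E_\infty$ contribute nothing in the limit. This is the stated equation. It is the first-order condition for the stated minimization problem, which is convex.
\end{proof}

A runaway agent thus ends up stubborn at zero, although no such constraint was imposed. Its expression becomes so sensitive that a vanishing change of opinion produces enough force to offset all other pressures.

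Theorem~\ref{thm:nonosc} also transfers the tiers of Section~\ref{sec:growth} to the trajectory itself.

\begin{corollary}[Tiers of exaggeration]\label{cor:tiers}
Suppose~\eqref{eq:growth} holds. For each $(v,e)\in\I$ with $\lim\|\rho_{ve}\|/\|\delta\|>0$, there are an integer $p\ge1$ and a constant $C_v>0$ such that $\|x_v(t)\|\sim C_v\,t^{-p/n}$.

If $n\ge6$ or $\Psi_\infty=0$, write $n=2j+2$. Then the values of $p$ are exactly $1,\dots,j$, and the maps with any given value carry a limiting fraction $1/j$ of $\|\delta\|^2$.
\end{corollary}

\begin{proof}
The finitely many functions $\|z\|^p\|x_v\|$, for $v\in V$ and integers $1\le p\le k$, have limits in $[0,\infty]$ along the trajectory. Include them in the application of Lemma~\ref{lem:select} in the proof of Theorem~\ref{thm:growth}. On the resulting radial curve, such a limit is finite and positive exactly when $p=\ord x_v$. Now apply Proposition~\ref{prop:selection}.
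\end{proof}

\section{Vanishing Regularization}\label{sec:reg}

To prevent divergence, Bosca and Ghrist~\cite[Appendix~C]{BG} replace $\Psi$ by
\[
\mathcal L_{\lambda,\mu}=\Psi+\tfrac\lambda2\|y-y_0\|^2+\tfrac\mu2\|\rho-\rho_0\|^2 ,
\]
and obtain the bound $O(\mu^{-1/2})$ on the displacement of the maps. At equilibrium, the selection rule improves this to $O(\mu^{-1/3})$ as $\mu\to0$ with $\lambda/\mu$ fixed.

Let $M(\mu)$ be the maximum of $\|\delta\|$ over the critical points of $\mathcal L_{\lambda,\mu}$ with $\mathcal L_{\lambda,\mu}\le\Psi(y_0,\rho_0)$. This set is compact and nonempty, and it contains every limit point of the regularized flow started at $z_0=(y_0,\rho_0)$.

\begin{corollary}
Fix $z_0$ and the ratio $\lambda/\mu>0$. As $\mu\to0$, either $M(\mu)$ is bounded, or $M(\mu)\sim C\mu^{-1/n}$ with $C>0$ and $n\in\{3\}\cup\{4,6,\dots,2m+2\}$.
\end{corollary}

\begin{proof}
Multiplying opinions by $\sqrt{\lambda/\mu}$ makes the two penalty weights equal, so assume $\lambda=\mu$. Choose a maximizer $z(\mu)$ semialgebraically. If $M$ is unbounded, then $z(\mu)$ becomes a curve at infinity when parametrized by its norm $R$. Let $\nu$ be its limiting direction. Along the curve,
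\[
\nabla\Psi=-\mu(z-z_0)=-\mu R\bigl(\nu+o(1)\bigr),\qquad \frac{d\Psi}{dR}\sim-\mu R .
\]
Thus $\Psi$ is nonnegative and eventually strictly decreasing. Its Puiseux expansion therefore begins $\Psi_\infty+aR^{-k}$ with $a,k>0$, and comparing derivatives gives $\mu\sim kaR^{-k-2}$. So the curve is radial. Proposition~\ref{prop:selection} gives $M\sim R$ and the restriction on $n=k+2$.
\end{proof}

\section{Conclusion}

Constrained joint diffusion treats beliefs and expressions very differently in the long run. Beliefs converge, and their limit solves a Poisson problem on a network whose deleted edges and additional stubborn agents are selected by the dynamics. Expressions may diverge, but their norm can grow only like $t^{1/3}$ or $t^{1/(2j+2)}$. The rate reveals something about the network: $t^{1/3}$ implies permanent disagreement, while $t^{1/(2j+2)}$ implies at least $j$ accommodating agents.

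Several questions remain. The growth law concerns the largest maps, and we have not classified the rates of runaway maps that grow more slowly. We also do not know how to predict the set $Z$ from the initial state. Finally, both proofs use the fact that each map acts on a single opinion vector, so that its velocity has rank at most one. They do not cover maps shared across a batch of cochains, as in sheaf-based training~\cite{BG2}.

\appendix

\section{The Power Law for Escaping Trajectories}\label{app:power}

We prove Proposition~\ref{prop:power} by the method of characteristic exponents~\cite{KMP,Gr}. Three published results about a polynomial $f$ on $\mathbb R^d$ are used.
\begin{itemize}
\item A gradient trajectory with an accumulation point converges~\cite{Lo}.
\item Along a gradient trajectory tending to infinity, $z/\|z\|$ converges~\cite[Theorem~5.1]{Gr}.
\item There is $\eta\in(0,1)$, depending only on $d$ and the degree of $f$, such that $\|\nabla f\|\ge c|f|^{1-\eta}$ near each zero of $f$, where $c>0$ depends on the zero~\cite{DK}.
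\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
The first two results give $R\to\infty$ and $z/R\to\nu$. Subtract $f_\infty$ from $f$, so that $f$ decreases strictly to zero along the trajectory. On the set $\{f>0,\ z\ne0\}$ define
\[
N=\frac{\|z\|\,\|\nabla f\|}{f},\qquad K=-\frac{\ip{z}{\nabla f}}{f},\qquad\text{so that }|K|\le N .
\]
Let $\gamma$ be a curve at infinity in this set, along which $f\to0$ and $N$ is bounded. Then $f$ is asymptotic to a positive multiple of $R^{-\ell}$ for some rational $\ell>0$. Differentiating its Puiseux series and using $\gamma'=\gamma/R+o(1)$ gives
\begin{equation}\label{eq:K}
K\to\ell\quad\text{along }\gamma .
\end{equation}
On a tail of the trajectory, set $d\tau=\|\dot z\|\,dt/R$ and $\varphi=-\log f$. Then
\[
\frac{d\varphi}{d\tau}=N,\qquad \frac{d\log R}{d\tau}=\frac KN\le1 .
\]
In particular $\tau\to\infty$.

\emph{Step 1: $N$ does not tend to infinity.} By the third result and compactness, for each $R$ there is $c\in(0,1]$ such that $\|\nabla f\|\ge cf^{1-\eta}$ on $\{\|z\|=R,\ 0<f\le c\}$. The supremum of these $c$ is a positive semialgebraic function of $R$. It therefore exceeds $R^{-L}$ for some fixed $L$ and all large $R$.

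If $N\to\infty$ along the trajectory, then $\varphi/\log R\to\infty$, so $f$ decays faster than every power of $R$. Consequently $\|\nabla f\|\ge R^{-L}f^{1-\eta}\ge f^{1-\eta/2}$ at late times. Then $\|\dot z\|\le-f^{\eta/2-1}\dot f$ is integrable, contradicting $R\to\infty$.

\emph{Step 2: the exponent.} Choose times tending to infinity along which $N$ has a finite limit and $K$ converges, say to $k$. By Lemma~\ref{lem:select} and~\eqref{eq:K}, $k$ is a positive rational. The function $fR^k$ is therefore semialgebraic. Pass to a subsequence on which it converges in $[0,\infty]$. A second application of Lemma~\ref{lem:select} and~\eqref{eq:K} shows that this limit is finite and positive. Thus $h=-\log(fR^k)$ is bounded along a sequence of times tending to infinity.

\emph{Step 3: convergence of $h$.} Along the trajectory,
\begin{equation}\label{eq:h}
\frac{dh}{d\tau}=(N-k)+k\Bigl(1-\frac KN\Bigr).
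\end{equation}
Fix $H>0$, and consider the supremum of $(k-N)_+$ over $\{\|z\|=R,\ f>0,\ |h|\le H\}$, taken to be zero if that set is empty. It tends to zero as $R\to\infty$. Otherwise Lemma~\ref{lem:select} would give a curve with $\ell=k$ and $\limsup N<k$, contradicting~\eqref{eq:K}. Being semialgebraic, the supremum is $O(R^{-\omega})$ for some $\omega>0$.

Choose $0<\zeta<\omega/k$. At all late times with $|h|\le H$ we have $f\asymp R^{-k}$ and $N\ge k/2$, and so
\begin{equation}\label{eq:defect}
(k-N)_+\le\zeta Nf^\zeta=-\frac{d}{d\tau}f^\zeta .
\end{equation}
By~\eqref{eq:h}, $h-f^\zeta$ is nondecreasing at such times. Since $f^\zeta\to0$ and $H$ is arbitrary, $h$ cannot cross any fixed interval downward at arbitrarily late times. It therefore has a limit in $[-\infty,\infty]$, which is finite by Step~2. So $fR^k\to a$ for some $a>0$.

For a suitable $H$, the bound~\eqref{eq:defect} now holds at all late times. Integrating~\eqref{eq:h} gives
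\begin{equation}\label{eq:int}
\int^\infty\Bigl(|N-k|+1-\frac KN\Bigr)\,d\tau<\infty .
\end{equation}
Hence $N\to k$ and $K/N\to1$ along some sequence $t_l\to\infty$. Since $K/N$ is the cosine of the angle between $z$ and $-\nabla f$, we obtain $R^{k+1}\nabla f\to-ka\nu$ along that sequence.

\emph{Step 4: the time scale.} We have
\[
\frac{dt}{d\varphi}=\frac{R^2}{fN^2},\qquad \frac{R^2}{f}\sim a^{2/k}e^{(1+2/k)\varphi}.
\]
Since $N\ge k/2$ eventually and $d\varphi=N\,d\tau$, the bound~\eqref{eq:int} gives $\int^\infty|N^{-2}-k^{-2}|\,d\varphi<\infty$. By dominated convergence, replacing $N$ by $k$ changes the integral for $t$ by $o(e^{(1+2/k)\varphi})$. Therefore
\[
t\sim\frac{R^2/f}{k^2(1+2/k)}\sim\frac{R^{k+2}}{k(k+2)\,a}.\qedhere
\]
\end{proof}

\end{document}
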